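\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Optimal nested real poles for the rational approximation\\ of the matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal poles for approximating $\exp(-tz)$ on $z\ge0$ all move when the degree changes, whereas a rational Krylov iteration keeps every pole it has used. We determine the best geometric rate, in the sense of the upper limit of $n$-th roots, that one infinite sequence of negative poles can achieve at a fixed time $t$. It equals $0.45467\ldots$, to be compared with Andersson's $\sqrt2-1$ for degree-dependent poles. It is attained if and only if the poles are asymptotically distributed like the arithmetic progression $-\lambda^*j/t$ with $\lambda^*=1.2933\ldots$. On a time interval with endpoint ratio $\tau$ we find the exact rate of every progression $-cj$, and prove that the best of them is optimal among all negative sequences if $\tau$ is sufficiently close to~$1$. For every $\tau>1$, the optimal nested rate lies between $\exp(-\pi^2/(2\log\tau))$ and $\exp(-\pi^2/(2\log\tau+26))$. Finally, nested complex poles in consecutive conjugate pairs cannot achieve a rate below $e^{-4/3}\approx1/3.79$, so they stay far from the rate $1/9.289\ldots$ of free poles.
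\end{abstract}

\section{Introduction}

Let $A\in\R^{N\times N}$ be symmetric positive semidefinite and let $\bm b\in\R^N$. Diffusion-type problems call for the solution $\exp(-tA)\bm b$ of $\bm u'+A\bm u=\bm 0$, $\bm u(0)=\bm b$, at many times in an interval $T=[t_{\min},t_{\max}]$ with $t_{\min}>0$. When $A$ is large and stiff, one commonly computes $r(A)\bm b$ instead, where $r$ belongs to
\[
 \mathcal R_n=\Big\{\frac{p(z)}{(z-\sigma_1)\cdots(z-\sigma_n)}:\deg p\le n\Big\}
\]
and only the numerator depends on $t$. Each pole costs one shifted linear solve, and negative poles keep these systems real and positive definite. The accuracy that can be guaranteed without any knowledge of $A$ is measured by
\begin{equation}\label{eq:rho}
 \rho_n(t)=\inf_{r\in\mathcal R_n}\ \sup_{z\ge0}|r(z)-\exp(-tz)|,\qquad
 \rho_n(T)=\sup_{t\in T}\rho_n(t).
\end{equation}

A good deal is known when the degree $n$ is fixed before the poles are chosen. For a single time, Saff, Sch\"onhage and Varga~\cite{SSV} obtained geometric convergence with an $n$-fold pole at $-n/t$. Andersson~\cite{And} found the best location $-n/(\sqrt2\,t)$ and the rate $\sqrt2-1$, and Borwein~\cite{Bor} showed that distinct real poles do no better. With complex poles the optimal rate is $1/9.289\ldots$, by the theorem of Gonchar and Rakhmanov~\cite{GR}. G\"uttel and Shao~\cite{GS1} determined the best concentrated real pole for a time interval, and later constructed distinct real poles from Zolotarev functions~\cite{GS2}. Xue and Zhang obtained finer asymptotics for a repeated pole~\cite{XZ1} and an extension to sectors~\cite{XZ2}.

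In all of these results the poles depend on $n$. A rational Krylov method, however, is normally run until an error estimate is small enough, and it has to pick its poles before the final degree is known. Its spaces are \emph{nested}: there is one sequence $\sigma_1,\sigma_2,\ldots$, of which $\mathcal R_n$ uses the first $n$ terms. On a bounded positive spectral interval, nested poles with the limit distribution of the Zolotarev poles were given by Druskin, Knizhnerman and Zaslavsky~\cite{DKZ}; see also~\cite{DLZ,Gut}. That device is not available on the half-line. Useful poles have size proportional to $n$, so poles that suit one degree are too small for much larger degrees. We therefore study
\begin{equation}\label{eq:G}
 G^*(\tau)=\inf_{\sigma_1,\sigma_2,\ldots<0}\ \limsup_{n\to\infty}\rho_n(T)^{1/n},
 \qquad \tau=t_{\max}/t_{\min},
\end{equation}
which depends on $T$ only through $\tau$, by scaling. The upper limit is the relevant one, since the iteration may stop at any degree.

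Our main result solves this problem for a single time. If $y^*=2.0815\ldots$ is the root in $(0,\pi)$ of $(2-y^2)\sin y=2y\cos y$, then
\[
 G^*(1)=\sqrt{1+\sin^2y^*}-\sin y^*=0.45467\ldots.
\]
The optimal sequences are exactly those distributed like $\sigma_j=-\lambda^*j/t$, with $\lambda^*=1.2933\ldots$. Thus optimal real poles, which coalesce when the degree is known, become equally spaced when it is not, and the price is asymptotically $11.8\%$ more solves. Equal spacing remains optimal for $\tau\le\tau_0$, where $\tau_0>1$ is a constant that we do not compute. As $\tau\to\infty$, the exponent $-\log G^*(\tau)$ is asymptotic to the best one possible for arbitrary spaces of dimension $n+1$. Complex poles suffer much more from nesting: if they come in consecutive conjugate pairs, their exponent at a single time drops from $\log9.289\ldots\approx2.23$ to at most~$4/3$.

Equally spaced poles have been used before. The Gaver--Stehfest formula~\cite{Ste} corresponds to $\sigma_j=-j\log(2)/t$ with a particular numerator, and Kuznetsov and Miles~\cite{KM} proved that it converges exponentially for analytic functions. G\"ockler and Grimm~\cite{GG} analyzed equally spaced poles on a vertical line. We are not aware of an earlier determination of the best rate for equally spaced real poles, or of an optimality result over all pole sequences.

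In Section~\ref{sec:rates} we derive the convergence rate for an arbitrary distribution of negative poles and evaluate it for arithmetic progressions. Section~\ref{sec:opt} contains the results on~\eqref{eq:G}, and Section~\ref{sec:complex} treats complex poles. Section~\ref{sec:eval} explains the consequences for matrix computations, and Section~\ref{sec:concl} lists some open questions.

\section{Convergence rates for prescribed real poles}\label{sec:rates}

We write $s=-z=re^{i\varphi}$ and $q_j=-\sigma_j$, and denote the open upper half-plane by $\C_+$. The Green function of $\Omega=\C\setminus(-\infty,0]$ is
\[
 g(s,q)=\log\bigg|\frac{\sqrt s+\overline{\sqrt q}}{\sqrt s-\sqrt q}\bigg|.
\]
For $q>0$ and $0\le\varphi\le\pi$ we have $g(re^{i\varphi},q)=k_\varphi(\log(r/q))$, where
\begin{equation}\label{eq:k}
 k_\varphi(u)=\artanh\frac{\cos(\varphi/2)}{\cosh(u/2)},\qquad
 \int_\R k_\varphi(u)\,du=\pi(\pi-\varphi).
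\end{equation}
This kernel decreases with $\varphi$ and with $|u|$. For a finite positive measure $\nu$ on $(0,\infty)$, of mass $|\nu|$, and for $t>0$, put
\[
 U^\nu(s)=\int g(s,q)\,d\nu(q),\qquad V(s)=t\,\Re s-U^\nu(s).
\]
The function $V$ is upper semicontinuous on $\C\setminus\{0\}$, harmonic in $\C_+$, and equal to $ts$ on the negative axis. A \emph{crossing} is a compact path in $\overline{\C_+}\setminus\{0\}$ from the positive to the negative axis. We define
\begin{equation}\label{eq:F}
 F(\nu,t)=\inf_{\text{crossings }\gamma}\ \max_{s\in\gamma}V(s).
\end{equation}

We shall show that $F$ is the logarithm of the convergence rate. The argument is of the saddle-point type familiar from the case of one repeated pole~\cite{And,XZ1}. To avoid degenerate saddles we add a small multiple of the probability measure
\[
 d\nu_0(q)=\frac{dq}{\pi\sqrt q\,(1+q)},
\]
whose potential is at most $\pi/2$ by~\eqref{eq:k}. Near a nondegenerate critical point $s_0$ of $V$, we call the two sectors where $V<V(s_0)$ its \emph{valleys}.

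\begin{lemma}\label{lem:saddle}
Suppose that $\nu\ge\varepsilon\nu_0$ for some $\varepsilon>0$. Then $V$ has exactly one critical point $s_0$ in $\C_+$, and it is nondegenerate. There is a piecewise smooth crossing that passes through $s_0$ from one valley to the other and satisfies $V<V(s_0)$ at all its other points.
\end{lemma}

\begin{proof}
The critical points are the solutions of $S(s)=ts$, where
\begin{equation}\label{eq:S}
 S(s)=\int\frac{\sqrt{qs}}{q-s}\,d\nu(q),\qquad
 \Im S(s)=\sin\frac\varphi2\int\frac{\sqrt{qr}\,(q+r)}{|q-s|^2}\,d\nu(q).
\end{equation}
Moreover $\partial_\varphi V=\Im S-tr\sin\varphi$. With a constant $c>0$ depending only on $\varepsilon$,
\begin{equation}\label{eq:Sbounds}
 \Im S\ge\frac{2\sin(\varphi/2)}{|\nu|}\,|S|^2,\qquad
 \Im S\ge\frac{c\sqrt r}{1+r}.
\end{equation}
The first bound follows from $q+r\ge2\sqrt{qr}$ and the Cauchy--Schwarz inequality. For the second, keep only the part of $\varepsilon\nu_0$ on $|q-r|\le r\varphi/4$. At a critical point these bounds give $tr\le|\nu|$ and $t\sqrt r(1+r)\sin\varphi\ge c$. Hence all critical points remain in a fixed compact subset of $\C_+$ while $\nu$ is deformed linearly into $\varepsilon\nu_0$, and their number, counted with multiplicity, does not change.

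For $\varepsilon\nu_0$ we have
\[
 \frac{S(s)}s=-\frac{\varepsilon\log(-s)}{\pi\sqrt s\,(1+s)}.
\]
The boundary values of this function have positive imaginary part on the positive axis and negative imaginary part on the negative axis. It tends to $0$ at infinity. As $s\to0$ it tends to infinity with argument $-\varphi/2+o(1)$. By the argument principle it takes the value $t$ exactly once in $\C_+$. This proves the first assertion.

Let $F_0=V(s_0)$, and let $E$ be a component of $\{s\in\C_+:V<F_0\}$ containing a valley. We claim that $E$ can be joined to $\R\setminus\{0\}$ by a path on which $V<F_0$. By~\eqref{eq:Sbounds}, $\partial_\varphi V>0$ when $r$ is bounded and $\varphi$ is small enough. If $\overline E$ meets the positive axis, we can therefore descend to that axis along a circular arc. If $E$ meets the half-plane $t\,\Re s<F_0$, we can reach the negative axis inside that half-plane. If neither happens, the function equal to $F_0-V$ on $E$ and to $0$ elsewhere is subharmonic in $\Omega$ and at most $U^\nu$. This is impossible, because a subharmonic minorant of a Green potential is nonpositive~\cite[Chapter~4]{AG}. The claim follows.

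We thus have two simple paths from $s_0$ to $\R\setminus\{0\}$, one through each valley, lying in $\C_+$ apart from their endpoints. Suppose they meet again or end on the same half-axis. Then, possibly together with a real segment, they bound a Jordan domain in which $V$ takes values above $F_0$. The maximum of $V$ over its closure is not attained inside the domain or on the paths. It is not attained on a negative segment, where $V$ is linear. It is not attained on a positive segment either, since $V$ increases along circular arcs leaving that segment. This contradiction shows that the two paths form the required crossing.
\end{proof}

For a finite multiset $Q$ of positive numbers, let $\rho(Q,t)$ be the error~\eqref{eq:rho} with the poles $-q$, $q\in Q$.

\begin{theorem}\label{thm:rate}
Let $n\to\infty$ along a subsequence, and let $Q_n$ be multisets of $O(n)$ positive numbers. Suppose that $\nu_n=n^{-1}\sum_{q\in Q_n}\delta_{q/n}$ converges vaguely on $(0,\infty)$ to $\nu$, and that $t_n\to t>0$. Then
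\[
 \lim\frac1n\log\rho(Q_n,t_n)=F(\nu,t).
\]
If $V$ has a critical point $s_0\in\C_+$, then $F(\nu,t)=V(s_0)$.
\end{theorem}

\begin{proof}
Substitute $z=-n\zeta^2$ and set
\[
 f(\zeta)=e^{nt_n\zeta^2},\qquad
 B(\zeta)=\prod_{q\in Q_n}\frac{\sqrt{q/n}-\zeta}{\sqrt{q/n}+\zeta}.
\]
We have to approximate $f$ on $i\R$ by even rational functions, bounded at infinity, with poles at $\pm\sqrt{q/n}$. For $\Re\zeta\ge0$ we have $|fB|=\exp(nV_n(\zeta^2))$, where $V_n$ is formed from $\nu_n$ and $t_n$. Clearly $V_n\to V$ locally uniformly in $\C_+$. Since $g$ is nonnegative and lower semicontinuous, also
\begin{equation}\label{eq:descent}
 \limsup\,\max_KV_n\le\max_KV\qquad\text{for compact }K\subset\overline{\C_+}\setminus\{0\}.
\end{equation}

\emph{Upper bound.} Let $h$ and $h_0$ be the restrictions of the Cauchy integral
\[
 \frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{f(\eta)B(\eta)}{\eta-\zeta}\,d\eta
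\]
to the left and right half-planes. Both are bounded, and $h$ extends to an entire function equal to $h_0+fB$ on the right. As $B(-\zeta)=1/B(\zeta)$, the meromorphic function
\[
 f(\zeta)-h(\zeta)/B(\zeta)-h(-\zeta)B(\zeta)
\]
is even. On the right it equals $-h_0(\zeta)/B(\zeta)-h(-\zeta)B(\zeta)$, so it is an admissible rational function. Consequently $\rho(Q_n,t_n)\le2\sup_{i\R}|h|$.

Given $F'>F(\nu,t)$, choose a piecewise smooth crossing on which $V<F'$. Follow its image under $\zeta=\sqrt s$ until $\Re\zeta$ first equals a small $\delta>0$, continue vertically upwards, and add the reflection in the real axis. On the vertical parts we have $t\,\Re\zeta^2<F'$ if $\delta$ is small, and $|B|\le1$. Moving the integral for $h$ to this contour and using~\eqref{eq:descent} gives $\sup_{i\R}|h|=O(e^{nF'})$.

\emph{Lower bound.} Assume first that $\nu\ge\varepsilon\nu_0$. An admissible rational function multiplied by $B$ is bounded and analytic in the right half-plane. By Cauchy's theorem,
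\[
 \bigg|\int_{-i\infty}^{i\infty}\frac{f(\eta)B(\eta)}{(1+\eta)^l}\,d\eta\bigg|\le\pi\rho(Q_n,t_n),\qquad l=2,3.
\]
Let $\Gamma$ be the image of the crossing in Lemma~\ref{lem:saddle}, continued to $i\infty$ along the imaginary axis. By symmetry the integral equals $2i\,\Im\int_\Gamma$. Near $\zeta_0=\sqrt{s_0}$ the derivatives of $n^{-1}\log(fB)$ converge uniformly, so this function has a nondegenerate critical point tending to $\zeta_0$. The part of $\Gamma$ outside a small disc about $\zeta_0$ is exponentially negligible by~\eqref{eq:descent}. Laplace's method yields
\[
 \int_\Gamma\frac{f(\eta)B(\eta)}{(1+\eta)^l}\,d\eta=C_n\big((1+\zeta_0)^{-l}+o(1)\big),
 \qquad |C_n|=e^{nV(s_0)+o(n)},
\]
with $C_n$ independent of $l$. Because $1+\zeta_0$ is not real, one of the two imaginary parts has modulus at least a fixed positive multiple of $|C_n|$. Hence
\[
 \liminf n^{-1}\log\rho(Q_n,t_n)\ge V(s_0)\ge F(\nu,t).
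\]
With the upper bound this proves both assertions when $\nu\ge\varepsilon\nu_0$.

In general, add $\lfloor\varepsilon n\rfloor$ poles with limit measure $\varepsilon\nu_0$. This cannot increase the error, and it lowers $F$ by at most $\varepsilon\pi/2$. Letting $\varepsilon\to0$ gives the lower bound. By Hurwitz's theorem, a critical point for $\nu$ in $\C_+$ is the limit of the critical points for $\nu+\varepsilon\nu_0$, which gives the last assertion.
\end{proof}

For a point mass the equation $S(s)=ts$ is Andersson's cubic. For a pole that is kept fixed as $n$ grows we have $\nu=0$ and $F=0$, so the convergence is not geometric. We now turn to equally spaced poles. For $0<y<\pi$ define $x>0$ and $\lambda$ by
\begin{equation}\label{eq:param}
 \cosh x=\frac{2\sin y}y-\cos y,\qquad \lambda=\frac{y\sinh x}{\sin y}-x.
\end{equation}
The first right-hand side exceeds $1$ because $\tan(y/2)>y/2$.

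\begin{theorem}\label{thm:arith}
The map $y\mapsto\lambda$ is an increasing bijection from $(0,\pi)$ onto $(0,\infty)$. The function $H(\lambda)=e^{-x}$ tends to $1$ at both ends of $(0,\infty)$, decreases strictly up to a point $\lambda^*$, and then increases strictly. With $y^*$ the root in $(0,\pi)$ of $(2-y^2)\sin y=2y\cos y$ and $x^*=\operatorname{arsinh}(\sin y^*)=0.7881\ldots$,
\[
 \lambda^*=y^*-x^*=1.2933\ldots,\qquad H^*:=H(\lambda^*)=e^{-x^*}=0.45467\ldots.
\]
For the poles $\sigma_j=-cj$ with $c>0$, and for every interval $T$,
\begin{equation}\label{eq:arith}
 \lim_{n\to\infty}\rho_n(T)^{1/n}=\max\{H(ct_{\min}),H(ct_{\max})\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $X=x-iy$ and
\[
 w=\coth\frac X2=\frac{\sinh x+i\sin y}{\cosh x-\cos y},
\]
which lies in the open first quadrant. The equations~\eqref{eq:param} say that $\lambda+X=2/w$. Differentiation gives $dX=-w^2\,d\lambda$, that is,
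\begin{equation}\label{eq:deriv}
 \frac{dy}{d\lambda}=\Im w^2>0,\qquad \frac{dx}{d\lambda}=-\Re w^2.
\end{equation}
As $y\to0$, both $x$ and $\lambda$ tend to $0$. As $y\to\pi$, $x$ is of exact order $\sqrt{\pi-y}$ and $\lambda\to\infty$. The derivative $dx/dy$ has the sign of $(y^2-2)\sin y+2y\cos y$. This expression vanishes at $0$, has derivative $y^2\cos y$, and is negative at $\pi$. It therefore changes sign once, at $y^*\in(\pi/2,\pi)$. There $\Re w^2=0$, so $\sinh x=\sin y$ and $\lambda=y-x$.

For $q_j=cj$ the limit measure is uniform on $[0,c]$. Let $\lambda=ct$. For $s=cw^2$, with $w$ now any point of the open first quadrant, integration gives $V(s)=\Re\Phi(w)$, where
\[
 \Phi(w)=(\lambda-i\pi)w^2+(1-w^2)\Lambda-2w,\qquad \Lambda=\log\frac{1-w}{1+w}.
\]
The condition $\Phi'(w)=0$ reads $w(\lambda-i\pi-\Lambda)=2$, and it implies $\Phi=\Lambda$. At $w=\coth(X/2)$ we have $\Lambda=-X-i\pi$, so the condition holds and $V=-x$. Theorem~\ref{thm:rate} shows that $\rho_n(t)^{1/n}\to H(ct)$ uniformly on $T$, and~\eqref{eq:arith} follows from the shape of $H$.
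\end{proof}

For $c=1$ and $t=\lambda$, the proof shows that the saddle $s=\coth^2(X/2)$ satisfies
\begin{equation}\label{eq:ident}
 g(s,1)=x,\qquad \int_0^1g(s,q)\,dq=x+t\,\Re s.
\end{equation}
At $\lambda=\lambda^*$ it is a point $ir^*$ of the imaginary axis, and $r^*<1$ because $y^*>\pi/2$.

As for the concentrated pole in~\cite{GS1}, the best spacing balances the two ends of $T$. It is the unique $\widehat c$ with $H(\widehat ct_{\min})=H(\widehat ct_{\max})$ and $\widehat ct_{\min}\le\lambda^*\le\widehat ct_{\max}$. Table~\ref{tab} gives rounded values obtained from~\eqref{eq:param}. On the three longest intervals the nested progression has a better rate than the degree-dependent concentrated pole.

\begin{table}[h]
\centering
\caption{Best spacing $\widehat c$ for $T=[1/\tau,1]$ and the resulting rate. The last row is taken from~\cite[Table~1]{GS1}.}\label{tab}
\medskip
\begin{tabular}{lccccc}
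 $\tau$ & $1$ & $10$ & $10^2$ & $10^3$ & $10^4$\\ \hline
 spacing $\widehat c$ & $1.29$ & $3.48$ & $7.38$ & $14$ & $25$\\
 rate of $\sigma_j=-\widehat cj$ & $0.45$ & $0.51$ & $0.64$ & $0.76$ & $0.86$\\
 rate of the concentrated pole & $0.41$ & $0.49$ & $0.65$ & $0.79$ & $0.87$
\end{tabular}
\end{table}

\section{Optimal nested real poles}\label{sec:opt}

In this section $(q_j)$ is an arbitrary sequence of positive numbers. It need not be monotone or have a limit distribution. We write $\nu_n=n^{-1}\sum_{j\le n}\delta_{q_j/n}$.

\subsection{Optimality of equal spacing}

Fast convergence forces the potential of the first $n$ poles to have a high peak on every ray close to the imaginary axis, at a distance of order $n$ from the origin. The next lemma shows that this peak cannot jump, so it has to pass over every distant point of the ray.

\begin{lemma}\label{lem:front}
There are absolute constants $R>1$ and $\varepsilon_0>0$ with the following property. Let $1\le t\le2$, $|\varphi-\pi/2|\le\varepsilon_0$ and $x\ge0.76$, and suppose that $\limsup\rho_n(t)^{1/n}<e^{-x}$. Then there is a nondecreasing integer-valued function $n(r)$, defined for all large $r$, such that $r/R\le n(r)\le Rr$ and
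\begin{equation}\label{eq:front}
 \sum_{j\le n(r)}\big(g(re^{i\varphi},q_j)-x\big)\ge tr\cos\varphi.
\end{equation}
\end{lemma}

\begin{proof}
Let $K=e^{4\pi^2}$, $R=16K$ and $\varepsilon_0\le1/(24K)$. Put
\[
 W_n(r)=\sum_{j\le n}\big(g(re^{i\varphi},q_j)-x\big)-tr\cos\varphi,\qquad
 I_n=\{r\in[n/R,nR]:W_n(r)\ge0\}.
\]

\emph{Step 1: $I_n\cap I_{n+1}\ne\emptyset$ for large $n$.} Let $|\nu|\le1$, and consider a crossing on which $V\le-1/2$. Its endpoint has $t\,\Re s\le-1/2$. Let $\gamma_0$ be its initial arc, up to the first point with $t\,\Re s=-1/4$. On $\gamma_0$ we have $U^\nu(|s|)\ge U^\nu(s)\ge1/4$. Since $\int_0^\infty U^\nu(r)\,dr/r\le\pi^2$ by~\eqref{eq:k}, the modulus varies along $\gamma_0$ by a factor of at most $K$. The arc ends at a point of modulus at least $1/8$. It also meets the ray $\arg s=\pi/4$, where $U^\nu<2$ and hence $|s|<3$. Thus $1/(8K)\le|s|\le3K$ on $\gamma_0$, and the argument of its endpoint is at least $\pi/2+1/(24K)$. In particular the crossing meets the segment $\{re^{i\varphi}:2/R\le r\le R/2\}$.

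Choose $\delta>0$ with $\limsup\rho_n(t)^{1/n}<e^{-x-2\delta}$. By Theorem~\ref{thm:rate}, every vague limit point $\nu$ of $(\nu_n)$ has $F(\nu,t)<-x-2\delta$, so $V<-x-2\delta$ somewhere on that segment. By compactness, for every large $n$ there is $r\in[2n/R,nR/2]$ with $W_n(r)\ge\delta n$. As $W_{n+1}\ge W_n-x$, this point lies in $I_n\cap I_{n+1}$.

\emph{Step 2: $I_n$ is an interval.} Let $k=k_{\pi/2}$ and $\eta=\tanh k\in(0,1/\sqrt2]$. Direct differentiation gives
\[
 k''=\frac{\eta(1-3\eta^2)}{4(1-\eta^2)^2},\qquad
 \frac{d}{d\eta}(k''+k)=\frac{5-14\eta^2+\eta^4}{4(1-\eta^2)^3}.
\]
So $k''+k$ is largest at $\eta^2=7-2\sqrt{11}>1/3$, where $k''<0$ and $k=0.701\ldots$. Also $k(0)=0.881\ldots$ and $k(\pi/2)=0.595\ldots$. After decreasing $\varepsilon_0$ we may assume that $2R\varepsilon_0\le0.01$ and
\begin{equation}\label{eq:kineq}
 k_\varphi''+k_\varphi\le0.72\ \text{ on }\R,\qquad k_\varphi(0)+k_\varphi(\pi/2)<1.5.
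\end{equation}
Write $p(v)=U^{\nu_n}(e^{v+i\varphi})$ and $\omega(v)=W_n(ne^v)/n=p(v)-x-te^v\cos\varphi$. Then
\begin{equation}\label{eq:ode}
 \omega''+\omega<0\qquad\text{for }|v|\le\log R.
\end{equation}
Suppose that $\omega$ vanishes at two points $v_1<v_2$ of this range and is negative between them. Integrating~\eqref{eq:ode} against $\sin(\pi(v-v_1)/(v_2-v_1))$ shows that $v_2-v_1>\pi$. Every real number is then at distance at least $\pi/2$ from $v_1$ or from $v_2$, so $p(v_1)+p(v_2)<1.5$ by~\eqref{eq:kineq}. But $p(v_1)$ and $p(v_2)$ are both at least $x-0.01\ge0.75$. This contradiction proves that $I_n$ is an interval.

Finally, fix a large $n_0$ and let $d_n=\max(I_{n_0}\cup\dots\cup I_n)$. Then $d_n\to\infty$, and the two steps show that $(d_{n-1},d_n]\subset I_n$. Set $n(r)=n$ on $(d_{n-1},d_n]$.
\end{proof}

For $\varphi=\pi/2$, Step~2 applies on the whole line and to any measure of mass at most one. We use this in Section~\ref{sec:unique}. The lower bound now comes from integrating~\eqref{eq:front} against $dr/r^2$, which separates the contributions of the individual poles.

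\begin{theorem}\label{thm:opt}
There is $\tau_0>1$ such that, whenever $1\le t_{\max}/t_{\min}\le\tau_0$, every sequence of negative poles satisfies
\[
 \limsup_{n\to\infty}\rho_n(T)^{1/n}\ge H(\widehat ct_{\max}).
\]
For these intervals the infimum~\eqref{eq:G} is attained by $\sigma_j=-\widehat cj$. In particular $G^*(1)=H^*$.
\end{theorem}

\begin{proof}
Scale so that $\widehat c=1$, and write $t_1=t_{\min}$, $t_2=t_{\max}$ and $H(t_1)=H(t_2)=e^{-\widehat x}$. For $l=1,2$ let $s_l=r_le^{i\varphi_l}$ be the saddle in~\eqref{eq:ident} for $t=t_l$, and put $\beta_l=t_l\cos\varphi_l$. As $\tau\to1$ we have $t_l\to\lambda^*$, $\widehat x\to x^*$ and $s_l\to ir^*$. We take $\tau_0$ so close to $1$ that $t_l\in[1,2]$, $\widehat x\ge0.76$, $|\varphi_l-\pi/2|\le\varepsilon_0$ and $r_l<1$. By~\eqref{eq:deriv}, $\beta_1<0<\beta_2$ if $\tau>1$, and $\beta_1=\beta_2=0$ if $\tau=1$. In both cases there are $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$ and $\alpha_1\beta_1+\alpha_2\beta_2=0$.

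Define
\[
 D_l(a)=\int_a^\infty\big(\widehat x-g(re^{i\varphi_l},1)\big)\frac{dr}{r^2},\qquad a>0.
\]
By the first identity in~\eqref{eq:ident} and the evenness of $k_{\varphi_l}$, the integrand is negative exactly for $r_l<r<1/r_l$. So $D_l$ decreases strictly on $(0,r_l]$, increases strictly on $[r_l,1/r_l]$, and is positive and decreasing on $[1/r_l,\infty)$. The substitution $r=r_l/q$ and the second identity in~\eqref{eq:ident} give $D_l(r_l)=-\beta_l$. We claim that, for $\tau_0$ close enough to~$1$,
\begin{equation}\label{eq:D}
 \alpha_1D_1(a_1)+\alpha_2D_2(a_2)\ge0\qquad\text{whenever }0<a_1\le R^2a_2.
\end{equation}
Indeed, we may assume that $R^2/r_2>1/r_1$ and $D_1(R^2/r_2)\ge-\beta_1$, because as $\tau\to1$ the last left-hand side has a positive limit and $\beta_1\to0$. If $a_1\le R^2/r_2$, then $D_1(a_1)\ge-\beta_1$, while $D_2\ge-\beta_2$ everywhere, and~\eqref{eq:D} follows. Otherwise $a_1>1/r_1$ and $a_2>1/r_2$, and both terms in~\eqref{eq:D} are positive.

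Suppose now that $\limsup\rho_n(T)^{1/n}<e^{-x}$ for some $x>\widehat x$. Let $n_l(r)$ be given by Lemma~\ref{lem:front} for $(t_l,\varphi_l)$, and put $e_{lj}=\inf\{r:n_l(r)\ge j\}$. Then $j/R\le e_{lj}\le Rj$ for large $j$. Integrate~\eqref{eq:front} against $dr/r^2$ up to a large integer $m$, and exchange sum and integral:
\[
 \sum_{j\le n_l(m)}\int_{e_{lj}}^m\big(x-g(re^{i\varphi_l},q_j)\big)\frac{dr}{r^2}+\beta_l\log m\le O(1).
\]
On these rays $g$ is bounded, and $n_l(m)$ is comparable to $m$. We may thus extend the integrals to infinity and sum over $j\le m$ instead, at a cost of $O(1)$. This gives
\[
 \sum_{j\le m}\bigg(\frac{D_l(e_{lj}/q_j)}{q_j}+\frac{x-\widehat x}{e_{lj}}\bigg)+\beta_l\log m\le O(1).
\]
Multiply by $\alpha_l$ and add. The terms with $\beta_l$ cancel, and~\eqref{eq:D} applies for all large $j$. What remains is $(x-\widehat x)R^{-1}\log m\le O(1)$, a contradiction. Attainment follows from Theorem~\ref{thm:arith}.
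\end{proof}

\subsection{Uniqueness of the optimal distribution}\label{sec:unique}

For a single time we can identify all optimal sequences.

\begin{theorem}\label{thm:unique}
Let $t>0$. A sequence of negative poles satisfies $\limsup\rho_n(t)^{1/n}=H^*$ if and only if $\nu_n$ converges vaguely to the uniform probability measure on $[0,\lambda^*/t]$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:rate} and~\ref{thm:arith}. For necessity, scale so that $t=\lambda^*$. Let $D$ be the function $D_l$ of the previous proof for $\tau=1$. It is nonnegative and vanishes only at~$r^*$.

Let $M$ be a vague limit point of $m^{-1}\sum_j\delta_{(j/m,\,q_j/m)}$ on $[0,\infty)\times[0,\infty]$. Its first marginal is Lebesgue measure. It suffices to show that $M$ is supported on the diagonal. With $g(s,0)=g(s,\infty)=0$, define the continuous function
\[
 W(\theta,r)=\int_{\theta'\le\theta}\big(g(ir,q)-x^*\big)\,dM(\theta',q).
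\]
Apply Lemma~\ref{lem:front} with $\varphi=\pi/2$ and $x<x^*$. By Helly's selection theorem we can pass to a limit of $n(mr)/m$, first as $m\to\infty$ and then as $x\uparrow x^*$. We obtain a nondecreasing function $\vartheta$ with
\[
 r/R\le\vartheta(r)\le Rr,\qquad W(\vartheta(r),r)\ge0\qquad(r>0).
\]
Call $(M,\vartheta)$ \emph{admissible} if $M$ is a limit point and $\vartheta$ is a nondecreasing function with these properties. Admissible pairs form a sequentially compact set, with pointwise convergence for $\vartheta$. This set is invariant under rescaling $\theta$, $q$, $r$ and the mass by a common factor.

For an admissible pair put $e(\theta)=\inf\{r:\vartheta(r)\ge\theta\}$ and
\[
 L(r)=\int_r^\infty W(\vartheta(r),y)\,\frac{dy}{y^2}.
\]
The function $L$ is bounded. For $a<a'$, Fubini's theorem gives
\begin{equation}\label{eq:L}
 L(a)-L(a')=\int_a^{a'}W(\vartheta(r),r)\frac{dr}{r^2}
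 +\int_{\vartheta(a)<\theta\le\vartheta(a')}\frac{D(e(\theta)/q)}q\,dM(\theta,q),
\end{equation}
where the last integrand is $x^*/e(\theta)$ at $q=0$ and $q=\infty$. Both integrands are nonnegative, so $L$ is nonincreasing.

Assume first that $L$ is constant. Then $q=e(\theta)/r^*$ holds $M$-almost everywhere. Let $\mu$ be the second marginal of $M$, and let $\mu_r$ be its restriction to $(0,r/r^*]$. At continuity points $r$ of $\vartheta$, the measure $\mu_r$ has mass $\vartheta(r)$ and
\[
 W(\vartheta(r),y)=\int\big(g(iy,q)-x^*\big)\,d\mu_r(q).
\]
By~\eqref{eq:L}, $\int(g(iy,q)-x^*)\,d\mu_y(q)=0$ for almost all $y$. This holds for all $y$ by continuity, since the integrand vanishes at $q=y/r^*$. At that point the integrand changes sign from positive to negative. Hence $W(\vartheta(r),y)\le0$ for $y$ near $r$, with equality at $y=r$. By~\eqref{eq:ode} this local maximum is strict, and by Step~2 of Lemma~\ref{lem:front} we have $W(\vartheta(r),y)<0$ for all $y\ne r$.

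Consider $V$ for the measure $\mu_r$. On the positive imaginary axis it tends to $0$ at both ends and has the unique minimum $V(ir)=-x^*\vartheta(r)$. If $ir$ were not a critical point, a small detour around it would produce a curve from $0$ to $i\infty$ on which $\inf V>-x^*\vartheta(r)$. Every crossing meets this curve. But Theorem~\ref{thm:rate}, applied to the first $\lfloor m\vartheta(r)\rfloor$ poles, gives $F(\mu_r,t)\le-x^*\vartheta(r)$. So $ir$ is critical, and by~\eqref{eq:S}
\begin{equation}\label{eq:conv}
 \int\kappa\Big(\log\frac rq\Big)\frac{d\mu(q)}q=t\quad\text{for almost all }r,\qquad
 \kappa(u)=\frac{e^{-u}\cosh(u/2)}{\sqrt2\cosh u}\,\mathbf 1_{[\log r^*,\infty)}(u).
\end{equation}
Lebesgue measure satisfies the same equation, by the proof of Theorem~\ref{thm:arith} and scaling.

The integrable kernel $\kappa$ is positive and strictly decreasing on its supporting half-line. Its sine transform about the endpoint is therefore positive at positive frequencies, so its Fourier transform has no real zero. Wiener's theorem~\cite[Chapter~9]{Rud} states that a bounded function whose convolution with such a kernel vanishes is zero almost everywhere. Since $\mu((0,q])=O(q)$, the measure $d\mu/q$ has uniformly bounded mass on unit intervals of the variable $\log q$. Applying Wiener's theorem to mollifications of $(d\mu-dq)/q$ shows that $\mu$ is Lebesgue measure. Thus there is only one admissible pair with constant $L$: it has $\vartheta(r)=r/r^*$, and $M$ is supported on the diagonal.

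For a general admissible pair, limits of its rescalings towards $0$ and towards $\infty$ are admissible pairs with the constant values $L(0+)$ and $L(\infty)$. By what we have just proved, these values agree. So $L$ is constant, and the proof is complete.
\end{proof}

\subsection{Long time intervals}

On long intervals one should mix progressions with different spacings. The next theorem shows that the restriction to nested real poles then costs no more than multiplying $\tau$ by an absolute constant. Its lower bound is a standard width estimate, included for comparison.

\begin{theorem}\label{thm:long}
For every $\tau>1$,
\[
 \exp\Big(-\frac{\pi^2}{2\log\tau}\Big)\le G^*(\tau)\le\exp\Big(-\frac{\pi^2}{2(\log\tau+13)}\Big).
\]
The lower bound remains valid if the $\mathcal R_n$ are replaced by arbitrary spaces of functions of dimension $n+1$.
\end{theorem}

\begin{proof}
Let $a=\pi\tau/2$, and let $\mu$ have the nonincreasing density
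\[
 \Big(\min\{5,1/q\}+\frac\pi{4a}\Big)\mathbf 1_{(0,5a]}(q)+\frac{5\pi}4\,\mathbf 1_{(0,1]}(q).
\]
Its mass is $\ell=1+\log(25a)+5\pi/2<\log\tau+13$. For $u,v\ge0$, the convexity of $\artanh$ gives $k_\varphi(u+v)\le k_\varphi(u)\sech(v/2)$, and hence $\int_u^\infty k_\varphi\le\pi k_\varphi(u)$. For $1\le|s|\le a$, the potentials of $dq/q$ on $(0,1/5)$ and on $(5a,\infty)$ are therefore at most $\pi g(s,1/5)$ and $\pi g(s,5a)$. The measure $\mu$ contains $dq/q$ on $[1/5,5a]$ and an additional mass $\pi$ on each of $[1/5,1]$ and $[a,5a]$. By~\eqref{eq:k},
\[
 U^\mu(re^{i\varphi})\ge\pi(\pi-\varphi)\qquad(1\le r\le a).
\]
For $\pi/\tau\le t\le\pi$, the crossing $r=(\pi/t)(\pi/2-\varphi)/\cos\varphi$, $0\le\varphi\le\pi$, stays in $1\le r\le a$, and $t\,\Re s-U^\mu\le-\pi^2/2$ on it. Thus $F(\mu/\ell,t/\ell)\le-\pi^2/(2\ell)$ on a time interval with ratio $\tau$.

A probability measure with nonincreasing density is a mixture of the uniform distributions on intervals $[0,c]$. Choose a sequence $(c_j)$ that is equidistributed with respect to the mixing measure of $\mu/\ell$, and set $q_j=jc_j$. The pairs $(j/n,c_j)$, $j\le n$, then tend in distribution to a product measure, so $\nu_n\to\mu/\ell$. Theorem~\ref{thm:rate} gives the upper bound.

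For the lower bound fix $\varepsilon>0$. Choose $t_0,\dots,t_{n+1}\in T$, including both endpoints, so that the numbers $\xi_j=t_j+\varepsilon$ form a geometric progression with ratio $e^h$. Approximants to the $n+2$ functions $e^{-t_jz}$ are linearly dependent. Hence there is a combination $\sum_j\alpha_je^{-t_jz}$, with $\max_j|\alpha_j|=\alpha_l=1$ for some $l$, whose uniform norm is at most $2(n+2)\rho_n(T)$. Multiply it by $e^{-\varepsilon z}$. M\"untz's formula for the distance in $L^2(0,\infty)$ from $e^{-\xi_lz}$ to the span of the other exponentials gives
\[
 \frac{2(n+2)\rho_n(T)}{\sqrt{2\varepsilon}}
 \ge\frac1{\sqrt{2\xi_l}}\prod_{j\ne l}\frac{|\xi_l-\xi_j|}{\xi_l+\xi_j}
 \ge\frac1{\sqrt{2\xi_l}}\prod_{j\ge1}\tanh^2\frac{jh}2
 \ge\frac{e^{-\pi^2/(2h)}}{\sqrt{2\xi_l}}.
\]
The last step uses $\int_0^\infty\log\coth(u/2)\,du=\pi^2/4$. Take $n$-th roots, let $n\to\infty$, and then let $\varepsilon\to0$.
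\end{proof}

\section{Nested complex poles}\label{sec:complex}

Theorem~\ref{thm:rate} relies on the poles being real. For complex poles we use instead that the difference of two nested approximants lies in the larger of the two spaces. This is the telescoping argument behind the inverse theorems of Bernstein and Walsh~\cite{Wal}. We do not claim that the resulting constant is sharp.

\begin{theorem}\label{thm:complex}
Let $\sigma_1,\sigma_2,\ldots\in\C\setminus[0,\infty)$, with the nonreal poles occurring in consecutive conjugate pairs. Then $\limsup\rho_n(t)^{1/n}\ge e^{-4/3}$ for every $t>0$.
\end{theorem}

\begin{proof}
We may take $t=1$. Suppose that $\rho_n(1)=O(e^{-x'n})$ with $x'>x>4/3$. We use only degrees that do not split a pair; consecutive ones differ by at most two. Let $f_n(s)$ be approximants to $e^s$ on the negative axis with error $O(e^{-x'n})$, and let $P_n(s)=\sum_{j\le n}g(s,q_j)$. Fix $0<\varphi<\pi/2$ and write $s=e^{v+i\varphi}$.

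We claim that there are $v_0$ and $\varepsilon>0$ such that, for every large degree $m$ and every $v\in I=[v_0,\log(\varepsilon m)]$,
\begin{equation}\label{eq:cover}
 P_n(s)\ge xn\qquad\text{for some degree }1\le n\le m.
\end{equation}
Assume that~\eqref{eq:cover} fails at $s$. By the maximum principle in $\Omega$, the difference between $f_n(s)$ and its predecessor is $O(e^{P_n(s)-x'n})$. Summation gives $|f_m(s)|\le C$, with $C$ independent of $s$ and $m$. Next, $\log|e^s-f_m|-P_m$ is subharmonic in $\Omega$. It is at most $-x'm+O(1)$ on the negative axis and at most $m+O(1)$ on the circle of radius $m$. In the slit disc, the harmonic measure of that circle is $O(\sqrt\varepsilon)$ at points of modulus at most $\varepsilon m$. For small $\varepsilon$ and large $m$, the function is therefore at most $-xm$ at such points. If $|s|\le\varepsilon m$, we obtain $|e^s-f_m(s)|\le1$ and $|e^s|\le C+1$. This bounds $v$ from above and proves the claim.

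Let $n(v)$ be the least degree in~\eqref{eq:cover}, and order $I$ by setting
\[
 \psi(v)=\big|\{v'\in I:n(v')<n(v)\}\big|+\big|\{v'\in I:v'\le v,\ n(v')=n(v)\}\big|.
\]
The map $\psi:I\to[0,|I|]$ preserves Lebesgue measure. Up to null sets, $\{n(v)\ge j\}=\{\psi\ge\psi_j\}$ for some $\psi_j\in[0,|I|]$, with $\psi_1=0$. At the degrees under consideration, $P_n(s)=\sum_{j\le n}K_j(v-\log|q_j|)$, where $K_j$ is the average of $g(s,q_j)$ and $g(s,\overline{q_j})$:
\[
 K_j(u)=\frac12\artanh\frac{c_+}{\cosh(u/2)}+\frac12\artanh\frac{c_-}{\cosh(u/2)},\qquad
 c_\pm=\cos\frac{\varphi\pm\arg q_j}2.
\]
Since $c_++c_->0$, the power series of $\artanh$ shows that $K_j$ is positive, even and decreasing in~$|u|$.

Let $\alpha>1$. The integral $\int_\R\alpha e^{-2\alpha|u|}K_j(u)\,du$ is the value at $q_j/|q_j|$ of the Green potential of the measure with density $\frac\alpha2e^{-2\alpha|u|}$ on each of the rays $e^{u\pm i\varphi}$. This potential is continuous, harmonic off the rays, and zero on the boundary of $\Omega$ and at infinity. So it is largest on the rays. There it is a convolution of two even functions decreasing in $|u|$, and hence is largest at modulus one. The integral is thus at most
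\[
 J=\alpha\int_0^\infty e^{-2\alpha u}\Big(\log\coth\frac u4+\artanh\frac{\cos\varphi}{\cosh(u/2)}\Big)du.
\]
As $\alpha\to1$ and $\varphi\to\pi/2$,
\[
 J\to\int_0^\infty e^{-2u}\log\coth\frac u4\,du=\sum_{l\ge0}\frac4{(2l+1)(2l+5)}=\frac43.
\]
We may therefore assume that $\alpha$ and $\varphi$ were chosen with $J<x$. The Hardy--Littlewood rearrangement inequality now gives
\begin{align*}
 0&\le\int_I\big(P_{n(v)}(s)-xn(v)\big)\alpha e^{-\alpha\psi(v)}\,dv
 =\sum_{j\le m}\int_{\psi\ge\psi_j}\big(K_j(v-\log|q_j|)-x\big)\alpha e^{-\alpha\psi(v)}\,dv\\
 &\le\sum_{j\le m}\big((J-x)e^{-\alpha\psi_j}+xe^{-\alpha|I|}\big)\le J-x+O(m^{1-\alpha}).
\end{align*}
The right-hand side is negative for large $m$, a contradiction.
\end{proof}

\section{Evaluation of the approximants}\label{sec:eval}

The best approximants never have to be formed. Let the columns of $Y_n$ be an orthonormal basis of $\{r(A)\bm b:r\in\mathcal R_n\}$, built by the rational Arnoldi method with one new solve per step. In exact arithmetic, the Rayleigh--Ritz approximation satisfies the standard bound~\cite{DKZ,Gut}
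\[
 \big\|Y_n\exp(-tY_n^TAY_n)Y_n^T\bm b-\exp(-tA)\bm b\big\|_2\le2\rho_n(t)\,\|\bm b\|_2.
\]
With $\sigma_j=-cj$, a single iteration therefore converges at least at the rate $H(ct)<1$ for every $t>0$, uniformly over all symmetric positive semidefinite matrices. Our lower bounds concern the scalar error~\eqref{eq:rho}. On a particular matrix the iteration can be faster, as can pole choices that use spectral information.

With a direct solver one wishes to reuse factorizations, which is a main attraction of the concentrated pole in~\cite{GS1}. By Theorem~\ref{thm:rate}, every sequence with $q_j/j\to c$ has the rate~\eqref{eq:arith}. We may thus round $cj$ to a grid whose consecutive ratios tend slowly to $1$, so that the first $n$ steps need, for example, only $O(\log n\log\log n)$ factorizations. This is nearly minimal. Since $F(0,t)=0$, any geometrically convergent sequence of negative poles admits a constant $C$ such that one of $q_1,\dots,q_n$ lies in $[n/C,Cn]$ for every large $n$. Its first $n$ terms must then take at least a constant multiple of $\log n$ distinct values.

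\section{Conclusions}\label{sec:concl}

We have found the nested counterpart of the theorems of Andersson and Borwein. At a single time, the optimal rate of a sequence of negative poles is $H^*=0.45467\ldots$, and the optimal poles are asymptotically equally spaced. Equal spacing is also optimal on sufficiently short time intervals. On long intervals, nested real poles attain the leading-order exponent of the best linear spaces.

Several questions remain open. We do not know the largest $\tau_0$ for which Theorem~\ref{thm:opt} holds, nor whether mixtures of progressions are exactly optimal beyond it. For nested poles in consecutive conjugate pairs, our results place the optimal single-time rate between $e^{-4/3}$ and $H^*$ but do not determine it. It would also be useful to extend the analysis to the sectors considered in~\cite{XZ2}.

\end{document}
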